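# A Short Proof of Convex Level Sets Integration under a Corrected Nagumo Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Crouzeix, Eberhard and Ralph consider a maximal cyclically pseudomonotone map on an open order interval of $\mathbb R^n$, with nonempty values in a compact base of the dual cone. They state that, under a Nagumo type condition, the map generates the normal cones of exactly one normalised, lower semicontinuous, g-pseudoconvex function. As printed, their condition holds for every such map, and the statement is false. We give a short proof of the whole conclusion, and of the continuity of the function, under the property on which their argument relies: uniqueness in both directions for a planar differential equation. This property follows from Nagumo's condition with a constant below one, or equal to one where the map is single-valued and continuous. It also follows from the printed inequality with its quotient inverted.

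**Keywords** Pseudoconvexity · Cyclic Pseudomonotonicity · Nagumo Criterion · Revealed Preferences

**Mathematics Subject Classification** 26B25 · 34A12 · 91B42

## 1 Introduction

The normal cones to the level sets of a function determine it at best up to a change of scale. The scale can be fixed by prescribing the function on a line. The main theorem of Crouzeix, Eberhard and Ralph [1, Theorem 6.4] asserts that, under a condition they call (N), this normalised problem has exactly one pseudoconvex solution.

That statement cannot be proved as printed. Condition (N) is always satisfied, and an example from [1] itself violates the conclusion. The role of (N) in [1] is to make the solutions of a differential equation unique. We therefore replace (N) by this uniqueness property, and we derive the property from each of two corrected forms of (N). No other hypothesis is strengthened and no part of the conclusion is dropped.

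In [1] the solution is defined by an implicit integration and then compared with two extremal functions, using the continuity theory of maximal maps. Here it is given by a single supremum. One envelope of affine functions then yields uniqueness, continuity and strict monotonicity together. We need no existence theorem for differential equations, no approximation scheme and no result of [1].

## 2 Statement of the Problem

The setting is that of [1, Section 6]. Let $K\subset\mathbb R^n$ be an open convex cone, $K^+$ its positive dual cone and $e\in K$ a unit vector. Given real numbers $\lambda_-<0<\lambda_+$, put
$$I:=(\lambda_-,\lambda_+),\qquad V:=(\lambda_-e+K)\cap(\lambda_+e-K),\qquad B:=\{p\in K^+:\langle p,e\rangle=1\}.$$
Throughout, $\Gamma:V\rightrightarrows B$ has nonempty values. Since $K$ is open, $B$ is compact and generates $K^+$. By separation, $k\in K$ if and only if $\langle p,k\rangle>0$ for all $p\in B$. Hence
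$$V=\{x:\langle p,x\rangle\in I\ \ \forall p\in B\}.\tag{1}$$

For a cycle $x_0,\dots,x_\ell=x_0$ in $V$ and $x_i^*\in\Gamma(x_i)$, consider the products $\langle x_i^*,x_{i+1}-x_i\rangle$. The map $\Gamma$ is *cyclically quasimonotone* if they are never all positive. It is *cyclically pseudomonotone* if they all vanish whenever they are all nonnegative. It is *maximal cyclically pseudomonotone* if, in addition, no cyclically pseudomonotone map $V\rightrightarrows B$ has a strictly larger graph.

For $u:V\to\mathbb R$, let
$$S(x):=\{z\in V:u(z)\le u(x)\},\qquad \tilde S(x):=\{z\in V:u(z)<u(x)\}.$$
Let $N(x,u)$ be the cone of all $p$ such that $\langle p,z-x\rangle\le0$ for every $z\in S(x)$. Define $\tilde N(x,u)$ in the same way from $\tilde S(x)$. The function $u$ is *g-pseudoconvex* [2] if it is quasiconvex and the sets $S(x)$, $\tilde S(x)$ have the same interior and the same closure whenever $\operatorname{int}\tilde S(x)\neq\emptyset$.

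A *solution* is a lower semicontinuous g-pseudoconvex function $u:V\to\mathbb R$ such that

- $u(\lambda e)=\lambda$ for all $\lambda\in I$, that is, whenever $\lambda e\in V$;
- $\Gamma(x)$ generates both $N(x,u)$ and $\tilde N(x,u)$, for all $x\in V$.

The conclusion of [1, Theorem 6.4] is that there is exactly one solution.

Section 3 reviews earlier work and explains why (N) must be changed. Section 4 contains the proof, and Section 5 translates the result into consumer theory.

We write $P$ for the orthogonal projection onto $e^\perp$, and
$$m(x_1,x_2;v):=\inf\{|\langle x_1^*-x_2^*,v\rangle|:x_1^*\in\Gamma(x_1),\ x_2^*\in\Gamma(x_2)\}.$$
Since $x_1^*-x_2^*\perp e$, this quantity depends on $v$ only through $Pv$.

## 3 Earlier Work and the Printed Condition

### 3.1 A Brief Survey

The differentiable problem is treated by Crouzeix and Rapcsák [3]. For single-valued, locally Lipschitz, nonvanishing maps, Hosoya [4] constructs a unique utility normalised along a ray by solving planar differential equations. For such maps, De Pascale and Pegon [5] construct a quasiconvex potential by a discrete scheme. In [6] they show that every cyclically quasimonotone map on a separable Banach space has a lower semicontinuous quasiconvex potential. That proof uses an order extension theorem and a representation theorem, and gives neither normalisation nor uniqueness.

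Several of our ingredients are borrowed. Chains of revealed preferences go back to Houthakker [7], and we use the strict chains of [5, 6]. Our function (3) is the strict-chain version of the function $f_-$ of [1], which builds on [8]. The envelope (5) and its differentiation follow McKenzie's treatment of the minimum income function [9], with prices and goods exchanged. Recovering preferences from uniqueness for a differential equation is a classical idea [10, 11]. The comparison argument of Section 4.3 is the standard one for the criteria of Rosenblatt and Nagumo [12]. The sharpness of Nagumo's constant for ordinary differential equations is due to Perron; see [13].

### 3.2 Maximality

Call $\Gamma$ *regular* if its values are convex and its graph is closed in $V\times B$. In [1], maximality is identified with a continuity property that includes regularity. The following familiar separation argument shows that our definition of maximality covers that reading too.

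**Lemma 3.1** *If $\Gamma$ is regular, then no cyclically quasimonotone map on $V$ with values in $\{p:\langle p,e\rangle=1\}$ has a strictly larger graph.*

*Proof:* Let $\langle p,e\rangle=1$ and $p\notin\Gamma(x)$. Separate $p$ strictly from $\Gamma(x)$ by a vector $w$. After adding a multiple of $e$ to $w$, we have $\langle p,w\rangle>0>\langle x^*,w\rangle$ for all $x^*\in\Gamma(x)$. Let $z=x+\varepsilon w$ and $z^*\in\Gamma(z)$. Since the graph is closed and $B$ is compact, $\langle z^*,w\rangle<0$ for small $\varepsilon>0$. Then $\langle p,z-x\rangle$ and $\langle z^*,x-z\rangle$ are both positive. $\square$

### 3.3 The Printed Condition Is Not Sufficient

Condition (N) of [1] asks that each point of $V$ have a neighborhood $W$ and a constant $\kappa>0$ such that
$$m(x_1,x_2;x_1-x_2)\le\kappa\,\frac{\|P(x_1-x_2)\|}{|\langle e,x_1-x_2\rangle|}\tag{N}$$
for all $x_1,x_2\in W$ with $\langle e,x_1-x_2\rangle\ne0$. The left side is at most $\operatorname{diam}(B)\,\|P(x_1-x_2)\|$. So *(N) always holds*: take $\operatorname{diam}W\le1$ and $\kappa>\operatorname{diam}B$.

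For $\alpha=2$, the next map is that of [1, Example 6.1].

**Example 3.1** Let $1<\alpha\le2$ and write $x=(\xi,\eta)\in\mathbb R^2$. Take $e=(0,1)$, $K=\{\eta>2|\xi|\}$ and $I=(-1,1)$. Then $B=[-2,2]\times\{1\}$ and $V=\{2|\xi|+|\eta|<1\}$. The functions
$$\varphi_r(\xi):=\begin{cases}r,& r\ge0,\\ r|\xi|^\alpha,&-1\le r\le0,\\ r+1-|\xi|^\alpha,& r\le-1\end{cases}$$
are concave and differentiable in $\xi$, and continuous and nondecreasing in $r$. Let $v(x)$ be the largest $r$ with $\varphi_r(\xi)=\eta$, and put $\Gamma(x):=\{\gamma(x)\}$, where $\gamma(x):=(-\varphi'_{v(x)}(\xi),1)$. The first coordinate of $\gamma$ is $0$ for $\xi=0$, and otherwise
$$\gamma_1(\xi,\eta)=\frac{\alpha}{\xi}\,\min\{\max\{-\eta,0\},|\xi|^\alpha\}.\tag{2}$$
Thus $\gamma$ is continuous and maps $V$ into $B$.

A concave function lies below its tangents. Hence $\langle\gamma(x),z-x\rangle\ge0$ implies $v(z)\ge v(x)$, and $\langle\gamma(x),z-x\rangle>0$ implies $v(z)>v(x)$. So $\Gamma$ is cyclically pseudomonotone. It is maximal by Lemma 3.1.

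Suppose that $u$ is a solution. Then $\langle\gamma(x),z-x\rangle>0$ implies $u(z)>u(x)$. For small $\varepsilon>0$, the path
$$x(t):=\big(t/4,\ -(t/4)^\alpha-(2-t)\varepsilon\big),\qquad 0\le t\le1,$$
lies in $V$ and satisfies $\langle\gamma(x(t)),x'(t)\rangle=\varepsilon$. Since $x'$ is uniformly continuous, $u$ increases at each step of a fine enough subdivision of the path. Therefore
$$-2\varepsilon=u(x(0))<u(x(1))<u(\tfrac14,-4^{-\alpha})<u(\tfrac14,0)<u(0,\varepsilon)=\varepsilon.$$
This cannot hold for all small $\varepsilon$. *There is no solution, although all the printed hypotheses of [1, Theorem 6.4] hold.*

An arbitrary constant is also allowed in the Nagumo criterion of [1, Section 6.3]. The argument given there overlooks the nonzero solution $\mu(t)=(t-r)^\kappa$ of $(t-r)\mu'=\kappa\mu$, $\mu(r)=0$.

## 4 Integration of the Level Sets

In this section $\Gamma$ is cyclically quasimonotone.

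### 4.1 Admissible Functions

Write $x\prec z$ if there are points $x=x_0,\dots,x_\ell=z$ of $V$, with $\ell\ge1$, and $x_i^*\in\Gamma(x_i)$ such that $\langle x_i^*,x_{i+1}-x_i\rangle>0$ for all $i<\ell$. This relation is transitive and, by cyclic quasimonotonicity, irreflexive. Each set $\{z:x\prec z\}$ is open. For $x,z\in V$, the inclusion $z-x\in K$ implies $x\prec z$.

Call $u:V\to\mathbb R$ *admissible* if
$$u(\lambda e)=\lambda\quad\forall\lambda\in I,\qquad\qquad x\prec z\ \Longrightarrow\ u(x)\le u(z).$$
The second condition says exactly that $\Gamma(x)\subset\tilde N(x,u)$ for all $x$. Thus every solution is admissible. Since $K$ is open, each $x\in V$ satisfies $\lambda e\prec x\prec\mu e$ for some $\lambda,\mu\in I$. So admissible functions take their values in $I$.

Define
$$f(x):=\sup\{\lambda\in I:\lambda e\prec x\}.\tag{3}$$
This function is admissible, because $\prec$ is transitive and $\lambda e\prec\mu e$ holds exactly when $\lambda<\mu$. It is lower semicontinuous, because the sets $\{x:\lambda e\prec x\}$ are open.

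**Lemma 4.1** *Let $u$ be admissible, lower semicontinuous and strictly increasing in the direction $e$. Then $u$ is g-pseudoconvex and $N(x,u)=\tilde N(x,u)$. The set $\Sigma_u(x):=N(x,u)\cap B$ generates this cone and contains $\Gamma(x)$.*

*Proof:* Let $x\in[z_1,z_2]\subset V$ and $p\in\Gamma(x-\varepsilon e)$, with $\varepsilon>0$ small. The affine function $z\mapsto\langle p,z-(x-\varepsilon e)\rangle$ is positive at $x$, hence at $z_1$ or $z_2$. So $u(x-\varepsilon e)\le\max\{u(z_1),u(z_2)\}$. Letting $\varepsilon\downarrow0$ shows that $u$ is quasiconvex.

Strict increase in the direction $e$ gives
$$\operatorname{int}S(x)\subset\tilde S(x)\subset S(x)\subset\operatorname{cl}\tilde S(x).$$
So $u$ is g-pseudoconvex and $N(x,u)=\tilde N(x,u)\supset\Gamma(x)$. Finally, $x-\varepsilon k\in S(x)$ for $k\in K$ and small $\varepsilon>0$. Hence $N(x,u)\subset K^+$, and $\Sigma_u(x)$ generates $N(x,u)$. $\square$

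### 4.2 The Associated Differential Equation

Let $\hat\Gamma(x)$ be the set of limits of sequences $x_j^*\in\Gamma(x+\varepsilon_je)$ with $\varepsilon_j\downarrow0$. It is nonempty because $B$ is compact. Given $y\perp e$, an *integral curve over $y$* is a curve
$$c(t)=ty+\theta(t)e\in V,\qquad0\le t\le1,$$
where $\theta$ is concave and Lipschitz and, for almost every $t$,
$$\theta'(t)=-\langle p,y\rangle\qquad\forall p\in\hat\Gamma(c(t)).\tag{4}$$
We consider two uniqueness properties, required for every $y\perp e$ and all integral curves $c_1,c_2$ over $y$:

- **(U1)** $c_1(0)=c_2(0)$ implies $c_1(1)=c_2(1)$;
- **(U2)** $c_1(1)=c_2(1)$ implies $c_1(0)=c_2(0)$.

Suppose that the graph of $\Gamma$ is closed, as it is taken to be in [1]. Then $\hat\Gamma\subset\Gamma$, and $-\theta$ solves equations (23) and (25) of [1] after affine changes of parameter. Thus (U1) and (U2) follow from the uniqueness for those two equations on which [1, Section 6.4] relies.

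The next lemma is the main step. It uses neither maximality nor uniqueness.

**Lemma 4.2** *Let $u$ be admissible, $x\in V$ and $\lambda\in\mathbb R$. If*
$$u(x-\varepsilon e)\le\lambda\le u(x+\varepsilon e)\quad\text{for all small }\varepsilon>0,$$
*then an integral curve over $Px$ runs from $\lambda e$ to $x$. In particular, this holds for $\lambda=u(x)$.*

*Proof:* Note that $\lambda\in I$. Put $y=Px$ and
$$E:=\{z\in V:\ u(z)>\lambda,\ \text{ or }\ x+\varepsilon e\prec z\text{ for some }\varepsilon>0\}.$$
If $z\in E$ and $z\prec w$, then $w\in E$. Also $u\ge\lambda$ on $E$. For small $\varepsilon>0$, the set $E$ contains $(\lambda+\varepsilon)e$ and $x+\varepsilon e$. It does not contain $(\lambda-\varepsilon)e$. Nor does it contain $x-\varepsilon e$, since $u(x-\varepsilon e)\le\lambda$ and $\prec$ is irreflexive.

Define
$$\theta(t):=\inf\{\langle z^*,z-ty\rangle:\ z\in E,\ z^*\in\Gamma(z)\},\qquad c(t):=ty+\theta(t)e.\tag{5}$$
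By (1) and the compactness of $B$, the function $\theta$ is finite, concave and Lipschitz.

*Endpoints.* For $w=ty+re\in V$ we have
$$r>\theta(t)\ \Longrightarrow\ w\in E\ \Longrightarrow\ r\ge\theta(t).\tag{6}$$
Indeed, $r>\theta(t)$ means that $\langle z^*,w-z\rangle>0$ for some pair $(z,z^*)$ in (5), so $z\prec w$. For the second implication, take $z=w$ in (5). Applying (6) to the four points above gives $c(0)=\lambda e$ and $c(1)=x$.

*The curve stays in $V$.* Let $p\in B$ and $t\in[0,1]$. By concavity,
$$\langle p,c(t)\rangle\ge\min\{\lambda,\langle p,x\rangle\}>\lambda_-.$$
Let $q$ maximise $\langle\cdot,y\rangle$ over $B$. Then $\langle q,c(t)\rangle$ is the infimum of the nondecreasing functions $t\mapsto\langle z^*,z\rangle+t\langle q-z^*,y\rangle$. Hence
$$\langle p,c(t)\rangle\le\langle q,c(t)\rangle\le\langle q,x\rangle<\lambda_+.$$
By (1), $c(t)\in V$.

*The equation.* For small $\varepsilon>0$, the point $w=c(t)+\varepsilon e$ lies in $E$ by (6). So for $w^*\in\Gamma(w)$ and all $\tau$,
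$$\theta(\tau)\le\langle w^*,w-\tau y\rangle=\theta(t)+\varepsilon-(\tau-t)\langle w^*,y\rangle.$$
In the limit, $-\langle p,y\rangle$ is a supergradient of $\theta$ at $t$ for every $p\in\hat\Gamma(c(t))$. This gives (4) wherever $\theta$ is differentiable. $\square$

### 4.3 Two Corrected Nagumo Conditions

In each condition below, every $\bar x\in V$ is required to have an open neighborhood $W\subset V$ and a constant $\kappa\ge0$ with the stated property.

**(N1)** For all $x_1,x_2\in W$ with $Px_1=Px_2$,
$$m(x_1,x_2;x_1-\bar x)\le\kappa\|x_1-x_2\|.$$
Here either $\kappa<1$, or $\kappa=1$ and $\Gamma$ is single-valued and continuous at $\bar x$. The latter means that $\Gamma(\bar x)=\{\bar x^*\}$ and that $x^*\to\bar x^*$ whenever $x\to\bar x$ and $x^*\in\Gamma(x)$.

**(N2)** For all $x_1,x_2\in W$ with $Px_1\ne Px_2$ and $\langle e,x_1-x_2\rangle\ne0$,
$$m(x_1,x_2;x_1-x_2)\le\kappa\,\frac{|\langle e,x_1-x_2\rangle|}{\|P(x_1-x_2)\|}.$$
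Here $\kappa$ is arbitrary.

Condition (N1) is Nagumo's criterion for (4). It holds in particular if, locally, $\inf_{x_i^*\in\Gamma(x_i)}\|x_1^*-x_2^*\|\le L\|x_1-x_2\|$ whenever $Px_1=Px_2$: take $W$ of radius at most $1/(2L)$. By (2), the continuous map of Example 3.1 satisfies the inequality of (N1) with $\kappa=\alpha$. So no constant above one can be allowed.

Condition (N2) is (N) with its quotient inverted. It is included to cover that reading of [1].

**Proposition 4.1** *Each of (N1) and (N2) implies (U1) and (U2).*

*Proof:* Let $c_1,c_2$ be integral curves over $y$ and put $\delta=\theta_1-\theta_2$. We may assume $y\ne0$, since otherwise both curves are constant. It suffices to show that the closed set $\{\delta=0\}$ is open in $[0,1]$. So let $\delta(t_0)=0$ and $\bar x=c_1(t_0)$.

Call $z\in V\cap\operatorname{span}(y,e)$ *smooth* if $\langle\cdot,y\rangle$ takes a single value $h(z)$ on $\hat\Gamma(z)$. For smooth $z_1,z_2$, the compactness of $B$ gives
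$$m(z_1+\varepsilon e,z_2+\varepsilon e;y)\to|h(z_1)-h(z_2)|\qquad\text{as }\varepsilon\downarrow0.\tag{7}$$
By (4), for almost every $t$ the point $c_i(t)$ is smooth and $h(c_i(t))=-\theta_i'(t)$.

Assume (N1). Apply it to the points $c_i(t)+\varepsilon e$ and use (7). This gives
$$|t-t_0|\,|\delta'(t)|\le\kappa|\delta(t)|\qquad\text{for almost every $t$ near }t_0.\tag{8}$$
The function $|\delta(t)|/|t-t_0|^\kappa$ is locally Lipschitz away from $t_0$. By (8), near $t_0$ it does not increase as $t$ moves away from $t_0$. It also tends to $0$ as $t\to t_0$. For $\kappa<1$, this is because $\delta$ is Lipschitz. For $\kappa=1$, continuity at $\bar x$ and (4) give $\delta(t)=o(|t-t_0|)$. Hence $\delta=0$ near $t_0$.

Assume (N2). By Lemma 4.2 applied to $f$, every point of $V$ is the end of an integral curve. So smooth points are dense in $V\cap\operatorname{span}(y,e)$. For almost every $t$ near $t_0$, and every smooth $z=\tau y+se\in W$ with $\tau\ne t$ and $s\ne\theta_1(t),\theta_2(t)$, we obtain from (N2) and (7)
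$$|\delta'(t)|\le\sum_{i=1}^2|h(c_i(t))-h(z)|\le\kappa\,\frac{|\theta_1(t)-s|+|\theta_2(t)-s|}{(t-\tau)^2\|y\|}.$$
Fix $\tau_0\ne t_0$ with $\tau_0y+\theta_1(t_0)e\in W$, and let $z\to\tau_0y+\theta_1(t)e$. It follows that $|\delta'|\le L|\delta|$ almost everywhere near $t_0$, for some constant $L$. So (8) holds with constant $1/2$ on a smaller neighborhood, and we conclude as before. $\square$

### 4.4 Existence and Uniqueness

**Theorem 4.1** *Let $\Gamma:V\rightrightarrows B$ be maximal cyclically pseudomonotone with nonempty values. Assume (N1), or (N2), or more generally both (U1) and (U2). Then the function $f$ in (3) is the unique lower semicontinuous g-pseudoconvex function on $V$ such that $f(\lambda e)=\lambda$ for all $\lambda\in I$ and $\Gamma(x)$ generates $N(x,f)$ and $\tilde N(x,f)$ for all $x\in V$. Moreover, $f$ is continuous and is the only admissible function.*

*Proof:* By Proposition 4.1, (U1) and (U2) hold in all cases.

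*Uniqueness and continuity.* Let $u$ be admissible and $x\in V$. Take any $\lambda$ with
$$\lim_{\varepsilon\downarrow0}u(x-\varepsilon e)\le\lambda\le\lim_{\varepsilon\downarrow0}u(x+\varepsilon e).$$
By Lemma 4.2, integral curves run to $x$ from both $\lambda e$ and $f(x)e$. By (U2), $\lambda=f(x)$. So both limits equal $f(x)$, and $u=f$. For fixed small $\varepsilon>0$ and $z$ near $x$, we have $x-\varepsilon e\prec z\prec x+\varepsilon e$. Hence $f$ is continuous.

*Strict increase.* Suppose that $Px=Px'$ and $f(x)=f(x')$. By Lemma 4.2, integral curves run from $f(x)e$ to both $x$ and $x'$. By (U1), $x=x'$. Thus $f$ is strictly increasing in the direction $e$, and Lemma 4.1 applies.

*The normal cones.* It remains to show that $\Sigma_f=\Gamma$. For $p\in\Sigma_f(x)$ and $z\in V$,
$$\langle p,z-x\rangle>0\ \Rightarrow\ f(z)>f(x),\qquad\langle p,z-x\rangle\ge0\ \Rightarrow\ f(z)\ge f(x).\tag{9}$$
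The first implication is the definition of $N(x,f)$. The second follows by applying the first to $z+\varepsilon e$ and letting $\varepsilon\downarrow0$. If all the products along a cycle of $\Sigma_f$ are nonnegative, then $f$ is constant on the cycle, so all the products vanish. Thus $\Sigma_f$ is cyclically pseudomonotone. It contains $\Gamma$, so it equals $\Gamma$ by maximality. $\square$

Maximality was used only in the last sentence. For regular maps, we can also say exactly when the conclusion of [1, Theorem 6.4] holds.

**Proposition 4.2** *Let $\Gamma$ be regular and cyclically quasimonotone. There is exactly one solution if and only if every admissible function is strictly increasing in the direction $e$. In particular, (U1) alone is sufficient.*

*Proof:* Any $u$ as in Lemma 4.1 is a solution. Indeed, $\Sigma_u$ is cyclically quasimonotone, since a positive product strictly raises $u$. So $\Sigma_u=\Gamma$ by Lemma 3.1.

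Suppose that all admissible functions increase strictly in the direction $e$. Under (U1) this follows from Lemma 4.2, as above. Then $f$ is a solution. If two solutions satisfied $v(x)<\lambda<u(x)$, lower semicontinuity would give $v(x-\varepsilon e)<\lambda<u(x-\varepsilon e)$ for all small $\varepsilon\ge0$. The pointwise median of $u$, $v$ and $\lambda$ would be admissible and constant on that segment, which is impossible.

Conversely, let $v$ be the only solution. It increases strictly in the direction $e$, because $\Gamma(x)\subset N(x,v)$. Given an admissible $u$, the function $u_0(x):=\sup\{u(z):z\prec x\}$ is admissible and lower semicontinuous. So $(u_0+v)/2$ is a solution, and $u_0=v$. Hence
$$u(x)\le v(x+\varepsilon e)<v(x+2\varepsilon e)\le u(x+2\varepsilon e)$$
for all small $\varepsilon>0$. $\square$

In short: *the absence of strict cycles produces $f$ and the integral curves; (U1) makes $f$ g-pseudoconvex; (U2) makes it unique and continuous; maximality identifies its normal cones with those generated by $\Gamma$.*

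## 5 An Application to Revealed Preferences

Let $K$ be the open positive orthant and let the bundles range over the open box $a-V\subset\mathbb R^n_+$. Let $\Gamma(x)$ be the set of normalised prices at which the bundle $a-x$ is demanded, and assume it is nonempty. Cyclic pseudomonotonicity of $\Gamma$ is then the generalised axiom of revealed preference.

Assume this axiom together with (U1) and (U2). The proof of Theorem 4.1, up to (9), shows that $z\mapsto-f(a-z)$ is a continuous quasiconcave utility. Each demanded bundle maximises it among the affordable bundles of the box. If $w$ is another utility with this maximising property and $w(a-\lambda e)=-\lambda$ for $\lambda\in I$, then $x\mapsto-w(a-x)$ is admissible and therefore equals $f$. Maximality is not needed here.

## 6 Conclusion

The printed Nagumo type condition of [1] places no restriction on the map, and the theorem based on it needs a corrected hypothesis. Under two-sided uniqueness for the planar equation (4), and in particular under (N1) or (N2), its whole conclusion holds and the solution is continuous. The proof rests on the supremum (3) and the envelope (5).
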